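\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\nabla_{\mathrm{ap}}}

\title{A Sharp Dimension Threshold for Continuity Directions and Directional Convexificators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Directional convexificators, a tool for bilevel problems with discontinuous data, constrain a function only along its continuity directions. We ask how many such directions force the remaining ones. Let $h$ be lower semicontinuous on $\R^n$, and let a Borel cone of Hausdorff dimension $n-1+\alpha$ consist of continuity directions of $h$ at every point of a set $X$. If $\alpha>1/3$, then at almost every point of $X$ the discontinuity directions have dimension at most $n-1+\max\{2-3\alpha,1-\alpha\}<n$. If $h$ also has bounded directional upper semi-regular convexificators on $X$, its upper Dini derivative is linear outside a cone that obeys the same bound. The bound is attained for every $\alpha$, and for $\alpha=1/3$ almost every direction can be a discontinuity direction. The extremal functions are value functions of one-variable linear lower level problems with smooth coefficients.
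\end{abstract}

\section{Introduction}

In bilevel programming, the constraints of one optimization problem involve the solutions of another \cite{Dempe}. The functions that arise, such as the lower level value function, are often only lower semicontinuous (lsc), even for smooth data. Their convexificators \cite{JL} may then be unbounded. Dempe and Pilecka \cite{DP} dealt with this by imposing the defining inequality only on the cone $D(x)$ of directions along which the function is continuous at $x$. The resulting sets are called directional convexificators.

Lara, Pandey and Singh \cite{LPS} recently used them to study optimality and duality in multiobjective fractional bilevel problems. Two features of their work motivate ours. They allow cones of continuity directions that are neither closed nor convex, so these cones may be fractal. They also write their Mond--Weir dual with a single cone $D$, although the dual point varies. This suggests the following question.

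\begin{quote}
\emph{Suppose that one cone $K$ satisfies $K\subseteq D(x)$ on a set of points $x$ of positive measure. How large must $K$ be to force continuity, or a bound on the Dini derivative, along the directions outside $K$?}
\end{quote}

The closest earlier results come from real analysis. Slobodnik \cite{Slo} proved that a function continuous on every line is continuous outside countably many Lipschitz graphs, and Banakh and Maslyuchenko \cite{BM} characterized the possible discontinuity sets. Zaj\'\i\v{c}ek showed that, outside a $\sigma$-directionally porous set, a bound on the difference quotients in an open cone extends to a full neighborhood \cite[Proposition 2.6]{Z1}. He also showed that differentiability along a spanning set of directions suffices, provided the function is Lipschitz at the point or the derivatives are of Hadamard type \cite[Corollaries 3.4 and 3.9]{Z1}; see also \cite{Z2}. All of these hypotheses control an open set of directions, and all force continuity at almost every point where they hold. We know of no earlier answer for thin cones.

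We answer the question in terms of Hausdorff dimension. Put
\begin{equation}\label{beta}
\beta(\alpha):=\max\{2-3\alpha,\ 1-\alpha\},\qquad \tfrac13\le\alpha\le1 .
\end{equation}
If $\dim K=n-1+\alpha>n-\frac23$, then at almost every point in question
\[
\dim\big(\R^n\setminus D(x)\big)\le n-1+\beta(\alpha)<n .
\]
The same bound governs the directions in which the upper Dini derivative fails to be linear, provided it is less than $+\infty$ along $K$. Both the threshold $n-\frac23$ and the function $\beta$ are optimal for every $n\ge2$. Table \ref{tab} compares the results.

\begin{table}[h!]
\centering
\begin{tabular}{|p{2.1cm}|p{4.4cm}|p{4.4cm}|}
\hline
\textbf{References} & \textbf{Directions controlled} & \textbf{Results}\\ \hline
\cite{DP,LPS} & The cone $D$, taken as given & Optimality conditions; duality in \cite{LPS}\\ \hline
\cite{Slo,BM} & All directions & Continuity off a small set\\ \hline
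\cite{Z1} & An open cone, uniformly & Pointwise Lipschitz property off a small set\\ \hline
Present work & A fixed cone of dimension $>n-\frac23$, ray by ray & Sharp dimension of the exceptional directions, a.e.\\ \hline
\end{tabular}
\caption{Directional hypotheses and their consequences}\label{tab}
\end{table}

The main external tool is the Furstenberg set theorem of Ren and Wang \cite{RW}. We turn it into an inequality between Hausdorff contents that can be summed over all scales. This gives a density theorem in which points must be reached along a prescribed thin cone. Fractal sets of directions are studied from a different side, that of upper bounds for maximal operators, by Orponen and Roy \cite{OR}.

Section \ref{s2} collects definitions and quoted results, and Section \ref{s3} proves the density theorem. Section \ref{s4} applies it to continuity directions and directional convexificators. Section \ref{s5} proves sharpness.

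\section{Preliminaries}\label{s2}

Throughout, $n\ge2$ and $m:=n-1$. We write $|A|$ for Lebesgue outer measure, $\Hh^a$ for Hausdorff measure, $\dim$ for Hausdorff dimension, and
\[
\Hh^a_\infty(A):=\inf\Big\{\sum_i(\operatorname{diam}B_i)^a:\ A\subseteq\bigcup_iB_i\Big\}
\]
for Hausdorff content. The content is countably subadditive and has the same null sets as $\Hh^a$. A cone is a set invariant under multiplication by positive numbers. The cone generated by a nonempty subset $Z$ of the unit sphere, or of $\{1\}\times\R^m$, has dimension $1+\dim Z$. The side of a cube $Q$ is $\ell(Q)$. The constants $c,C>0$ may change from line to line.

Let $h:\R^n\to\R$. Its Dini derivatives and its cone of continuity directions are
\begin{gather*}
h^+(x;d):=\limsup_{r\downarrow0}\frac{h(x+rd)-h(x)}r,\qquad h^-(x;d):=-(-h)^+(x;d),\\
D(x)=D_h(x):=\Big\{d\in\R^n:\ \lim_{r\downarrow0}h(x+rd)=h(x)\Big\}.
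\end{gather*}
As in \cite{LPS}, a closed set $\partial^{us}_Dh(x)$ is a directional upper semi-regular convexificator (DUSRCF) of $h$ at $x$ if
\begin{equation}\label{dus}
h^+(x;d)\le\sup\{\langle x^*,d\rangle:\ x^*\in\partial^{us}_Dh(x)\},\qquad\forall~d\in D(x).
\end{equation}
If $h$ is lsc, then
\[
D(x)=\bigcap_{i\ge1}\bigcup_{l\ge1}\big\{d:\ h(x+rd)\le h(x)+1/i,\ \forall~r\in[0,1/l]\big\}.
\]
So $D(x)$ is a Borel cone, and it contains every $d$ with $h^+(x;d)<+\infty$.

For a finite measure $\mu$ with compact support in $\R^N$ and $0<a<N$, the $a$-energy is (see \cite[Lemma 12.12]{Mat})
\begin{equation}\label{energy}
I_a(\mu):=\iint|p-p'|^{-a}\,d\mu(p)\,d\mu(p')=c\int|\zeta|^{a-N}|\widehat\mu(\zeta)|^2\,d\zeta .
\end{equation}
If $\mu$ is supported in a fixed bounded set and $\mu(B(p,r))\le r^{a'}$ for all balls, with $a'>a$, then $I_a(\mu)\le C\mu(\R^N)$.

We shall quote five results.

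\begin{lemma}[{\cite[Theorems 7.7, 8.8, 8.13 and 10.10]{Mat}}]\label{mat}
Let $P\subseteq\R^N$, let $a>0$, and let $1\le l<N$ be an integer.
\begin{itemize}
\item[$(i)$] If $P$ is bounded and Borel, there is a measure $\mu$ with compact support in $P$ such that $\mu(P)\ge c\,\Hh^a_\infty(P)$ and $\mu(B(p,r))\le r^a$ for all balls.
\item[$(ii)$] If $P$ is Borel and $\dim P>l+a$, then for almost every linear subspace $V$ of codimension $l$, the set of $z\in V^\perp$ with $\dim(P\cap(V+z))\ge a$ is not null.
\item[$(iii)$] If $\Hh^{l+a}(P)=0$, then for every such $V$ we have $\Hh^a(P\cap(V+z))=0$ for almost every $z\in V^\perp$.
\end{itemize}
\end{lemma}

\begin{lemma}[{Ren and Wang \cite[Theorem 1.1]{RW}}]\label{rw}
Let $\alpha,t\in(0,1]$ and $F\subseteq\R^2$. Suppose that the lines meeting $F$ in a set of dimension at least $\alpha$ form a family of dimension at least $t$. Then
\[
\dim F\ge\gamma(\alpha,t):=\min\{\alpha+t,\ (3\alpha+t)/2\}.
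\]
\end{lemma}

Note that $\gamma(\alpha,t)>1$ exactly when $t>\beta(\alpha)$. This is the origin of \eqref{beta}.

\begin{lemma}[Falconer \cite{F94}]\label{large}
Let $0<a<n$ and $c>0$. If $G_1,G_2,\dots\subseteq\R^n$ are open and $\Hh^a_\infty(G_i\cap Q)\ge c\,\ell(Q)^a$ for all $i$ and all dyadic cubes $Q$, then $\dim\bigcap_iG_i\ge a$.
\end{lemma}

\begin{lemma}[Whitney \cite{Wh}]\label{whitney}
Suppose that a measurable function $h$ has finite approximate partial derivatives, with respect to a fixed basis, almost everywhere on a bounded measurable set $A$. Then, up to a null set, $A$ is a countable union of compact sets on each of which $h$ agrees with a $C^1$ function.
\end{lemma}

At a density point $x$ of one of these compact sets, the gradient of the $C^1$ function is the approximate gradient of $h$, denoted $\gap h(x)$. It does not depend on the choices made.

\begin{lemma}[Beresnevich and Velani \cite{BV}]\label{mtp}
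Let $0<t<1$, $\theta_i\in\R$ and $0<r_i\to0$. If almost every $\theta\in\R$ satisfies $|\theta-\theta_i|<r_i^t$ for infinitely many $i$, then the set of $\theta$ with $|\theta-\theta_i|<r_i$ for infinitely many $i$ has dimension at least $t$.
\end{lemma}

\section{A density theorem along thin cones}\label{s3}

In this section we fix $\alpha\in(\frac13,1)$, $t\in(\beta(\alpha),1)$ and a compact set
\[
S\subseteq[-1,1]^m\quad\text{with}\quad\dim S>m-1+\alpha,
\]
and we put $a:=m-1+t$. Points of $\R^n$ are written $(s,y)\in\R\times\R^m$, and $(k,b)\in\R^{2m}$ represents the line $y=sk+b$. The lines that meet $G\subseteq\R^n$ and have slope in $S$ form the set
\[
\Ll(G):=\{(k,\,y-sk):\ (s,y)\in G,\ k\in S\}.
\]
For $\rho>0$ and $z=(z',z'')\in\R\times\R^m$,
\begin{equation}\label{shear}
\Ll(\rho G+z)\text{ is the image of }\Ll(G)\text{ under }(k,b)\mapsto(k,\ \rho b+z''-z'k).
\end{equation}

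We first transfer Lemma \ref{rw} to $\R^n$ by slicing.

\begin{lemma}\label{lemA}
Let $0<t'<1$, and let $P\subseteq\R^n$ be Borel with $\dim P>m-1+t'$. Then $\dim\Ll(P)\ge2m-2+\gamma(\alpha,t')$.
\end{lemma}

\begin{proof}
Let $m=1$. For each $(s,y)\in P$, the line $\{(k,b):b=y-sk\}$ meets $\Ll(P)$ in an affine copy of $S$. The map from points to these lines is locally bi-Lipschitz, so Lemma \ref{rw} applies. Only $\dim S\ge\alpha$ and $\dim P\ge t'$ are used here.

Let $m\ge2$, and suppose that $\Hh^{2m-2+u}(\Ll(P))=0$ for some $0<u<\gamma(\alpha,t')$. For a unit vector $e\in\R^m$ and $k_0,b_0\in e^\perp$, consider the plane
\[
\Pi(e,k_0,b_0):=\{(s,\ sk_0+b_0+\tau e):\ s,\tau\in\R\}.
\]
As $b_0$ varies, we obtain all translates of the subspace $\Pi(e,k_0,0)$, which is spanned by the affine line $\{1\}\times(k_0+\R e)$. A null set of two-dimensional subspaces corresponds to a null set of pairs $(e,k_0)$. By Lemma \ref{mat}$(ii)$, applied to $S$ and to $P$, we can therefore fix $e$ with two properties:
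\begin{itemize}
\item the set of $k_0$ with $\dim(S\cap(k_0+\R e))\ge\alpha$ is not null;
\item for almost every $k_0$, the set of $b_0$ with $\dim(P\cap\Pi(e,k_0,b_0))\ge t'$ is not null.
\end{itemize}
By Lemma \ref{mat}$(iii)$ and Fubini's theorem, for almost every $k_0$ the set
\[
\Ll(P)\cap\big((k_0+\R e)\times(b_0+\R e)\big)
\]
is $\Hh^u$-null for almost every $b_0$. Choose $k_0$, and then $b_0$, satisfying all three conditions. The planar case, applied inside $\Pi(e,k_0,b_0)$, shows that the last set has dimension at least $\gamma(\alpha,t')>u$. This is a contradiction.
\end{proof}

The next lemma upgrades this bound to a linear inequality between contents. The use of random translations follows Stein \cite{St}.

\begin{lemma}\label{lemB}
There exist $u\in(1,1+t)$ and $C>0$ such that, with $w:=2m-2+u$,
\[
\Hh^a_\infty(G)\le C\,\Hh^w_\infty(\Ll(G)),\qquad\forall~G\subseteq[0,1]^n.
\]
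\end{lemma}

\begin{proof}
Choose $\beta(\alpha)<t_2<t_1<t$ and $1<u<\gamma(\alpha,t_2)$, so that $u<1+t$. Put $a_1:=m-1+t_1$. Suppose that no constant works, and let $\varepsilon>0$. The constants below do not depend on $\varepsilon$.

There are $G_0\subseteq[0,1]^n$ and an open set $O\supseteq\Ll(G_0)$ with $\Hh^w_\infty(O)<\varepsilon\Hh^a_\infty(G_0)$. Since $S$ is compact, the set
\[
G:=\{p\in(-1,2)^n:\ \Ll(\{p\})\subseteq O\}\supseteq G_0
\]
is open. Let $\mu$ be the measure on $G$ given by Lemma \ref{mat}$(i)$ with exponent $a$. Its mass $M$ satisfies
\[
0<M\le C,\qquad I_{a_1}(\mu)\le CM,\qquad\Hh^w_\infty(\Ll(G))\le C\varepsilon M.
\]

Put $N:=\lceil1/M\rceil$, so that $1\le NM\le C$. Let $z_1,\dots,z_N$ be independent and uniform in $[0,1]^n$, and let $\nu$ be the sum of the translates of $\mu$ by these vectors. Since $a_1<n$,
\[
\mathbb E\,I_{a_1}(\nu)\le NI_{a_1}(\mu)+CN^2M^2\le C_1.
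\]
Fix an outcome with $I_{a_1}(\nu)\le C_1$, and put $G':=\bigcup_i(G+z_i)\subseteq(-1,3)^n$. By Chebyshev's inequality, the points $p\in G'$ with $\int|p-p'|^{-a_1}d\nu(p')\le2C_1$ have $\nu$-measure at least $\frac12$. A set $B$ containing such a point satisfies $\nu(B)\le2C_1(\operatorname{diam}B)^{a_1}$. Together with \eqref{shear}, this gives
\[
\Hh^{a_1}_\infty(G')\ge\frac1{4C_1},\qquad\Hh^w_\infty(\Ll(G'))\le CN\varepsilon M\le C\varepsilon .
\]

Given a dyadic cube $Q$, map $(-1,3)^n$ onto its interior by a homothety. The image of $G'$ is an open subset of $Q$ whose $\Hh^{a_1}_\infty$-content is at least $c\,\ell(Q)^{a_1}$. By \eqref{shear}, its set of lines has arbitrarily small $\Hh^w_\infty$-content if $\varepsilon$ is small enough in terms of $Q$. Take the union over the countably many cubes $Q$. For every $i\ge1$ we obtain an open set $G_i$ with
\[
\Hh^{a_1}_\infty(G_i\cap Q)\ge c\,\ell(Q)^{a_1}\ \text{ for all }Q,\qquad\Hh^w_\infty(\Ll(G_i))\le1/i .
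\]
By Lemma \ref{large}, $P:=\bigcap_iG_i$ has dimension at least $a_1>m-1+t_2$. But $\Hh^w(\Ll(P))=0$, which contradicts Lemma \ref{lemA}.
\end{proof}

We keep these $u$ and $w$, and fix $0<\sigma<(u-1)/2$. For a function $g$ on $\R^n$, let $E_ig(s,y)$ be the average of $g(s,\cdot)$ over the dyadic cube of $\R^m$ of side $2^{-i}$ that contains $y$. The operators $\Delta_i:=E_i-E_{i-1}$ are mutually orthogonal projections in $L^2$. Put $R:=[-2,-1]\times[-3,4]^m$. For a compact set $A$, define the Borel set
\[
\Lambda(A):=\big\{(k,b)\in[-1,1]^m\times[-1,2]^m:\ (s,sk+b)\notin A,\ \forall~s\in[-2,-1]\big\}.
\]
The following estimate says that few segments avoid a set that nearly fills $R$. Its proof adapts Kaufman's Fourier method for projections \cite{Kau}.

\begin{lemma}\label{lemC}
If $A$ is compact and $|R\setminus A|\le\frac12$, then
\[
\Hh^w_\infty(\Lambda(A))\le C\sum_{i\ge1}2^{-\sigma i}\int_R|\Delta_i\mathbf 1_A|^2 .
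\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the measure on $\Lambda(A)$ given by Lemma \ref{mat}$(i)$ with exponent $w$. It suffices to bound its mass $M$. We first show that
\begin{equation}\label{trace}
\int_{-2}^{-1}\!\int_{\R^m}(1+|\eta|)^{2\sigma}\,|\widehat\lambda(s\eta,\eta)|^2\,d\eta\,ds\le CM .
\end{equation}
Fix $\psi\in C_c^\infty(\R^{2m})$ equal to $1$ on $[-1,2]^{2m}$. Since $\lambda=\psi\lambda$, we have $|\widehat\lambda|^2\le C|\widehat\psi|*|\widehat\lambda|^2$. For $\zeta=(\zeta_1,\zeta_2)$ put $W:=1+|(s\eta,\eta)-\zeta|$. Then $1+|\zeta|\le3W(1+|\eta|)$ and $|\widehat\psi((s\eta,\eta)-\zeta)|\le CW^{-m-4}$. As $0<2\sigma<1$, it follows that
\[
(1+|\eta|)^{2\sigma}|\widehat\psi((s\eta,\eta)-\zeta)|\le
\frac{C\,(1+|\zeta|)^{2\sigma-1}\,(1+|\eta|)}{(1+|s\eta-\zeta_1|)^2\,(1+|\eta-\zeta_2|)^{m+1}} .
\]
We have $\int_{-2}^{-1}(1+|s\eta-\zeta_1|)^{-2}ds\le\min\{1,2/|\eta|\}$. So the integral of the right side in $(s,\eta)$ is at most $C|\zeta|^{2\sigma-1}$. By \eqref{energy}, the left side of \eqref{trace} is at most $CI_{2m-1+2\sigma}(\lambda)$. This proves \eqref{trace}, because $2m-1+2\sigma<w$.

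The image of $\lambda$ under $(k,b)\mapsto sk+b$ has Fourier transform $\eta\mapsto\widehat\lambda(s\eta,\eta)$. By \eqref{trace}, for almost every $s\in[-2,-1]$ it has a density $f(s,\cdot)\ge0$ of integral $M$, and $f\in L^2$ is supported in $R$. Plancherel's theorem and \eqref{trace} give $\|f(\cdot,\cdot+z)-f\|_2^2\le C|z|^{2\sigma}M$. Hence, by Jensen's inequality,
\[
\|f-E_if\|_2^2\le2^{im}\int_{\|z\|_\infty\le2^{-i}}\|f(\cdot,\cdot+z)-f\|_2^2\,dz\le C2^{-2\sigma i}M,
\]
and so $\|\Delta_if\|_2\le C2^{-\sigma i}M^{1/2}$.

Put $g:=\mathbf 1_A$. By the definition of $\Lambda(A)$, we have $\int fg=0$. Let $\vartheta(s)$ be the $m$-dimensional measure of the section of $R\setminus A$ at $s$. Then $E_0g\ge1-\vartheta(s)$ almost everywhere on $R$, so $\int fE_0g\ge M(1-|R\setminus A|)\ge M/2$. Therefore
\[
\frac M2\le\Big|\int_Rf\,(g-E_0g)\Big|=\Big|\sum_{i\ge1}\int_R\Delta_if\,\Delta_ig\Big|\le CM^{1/2}\sum_{i\ge1}2^{-\sigma i}\|\Delta_ig\|_{L^2(R)} .
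\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For a compact set $A\subseteq\R^n$, define
\[
\varrho(p):=\inf\{\tau\ge0:\ p=x+\tau(1,k)\text{ for some }x\in A,\ k\in S\}.
\]
The infimum is attained when it is finite. At a density point $x$ of $A$, one has $\dist(x+rd,A)=o(r)$ for every $d$. We now prove an analogue for the much larger quantity $\varrho$. Let $Z(x):=Z_1(x)\cup Z_2(x)$, where
\begin{align*}
Z_1(x)&:=\Big\{d:\ |d|=1,\ \limsup_{r\downarrow0}\varrho(x+rd)/r>0\Big\},\\
Z_2(x)&:=\{d:\ |d|=1,\ x+rd\notin A\text{ for all small }r>0\}.
\end{align*}

\begin{theorem}\label{density}
Let $A\subseteq\R^n$ be compact. Then:
\begin{itemize}
\item[$(i)$] $\Hh^{n-2+t}(Z(x))=0$ for almost every $x\in A$;
\item[$(ii)$] for each unit vector $d$, we have $d\notin Z(x)$ for almost every $x\in A$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: summation over scales.} For a dyadic cube $Q=z_Q+2^{-j}[0,1)^n$ with $j\ge0$, put $R_Q:=z_Q+2^{-j}R$, $A_Q:=2^j(A-z_Q)$ and
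\[
e_Q:=\frac1{|Q|}\sum_{i\ge1}2^{-\sigma i}\int_{R_Q}|\Delta_{j+i}\mathbf 1_A|^2,\qquad G_Q:=\{p\in Q:\ \varrho(p)>3\ell(Q)\}.
\]
For fixed $j$, the boxes $R_Q$ have bounded overlap. By orthogonality,
\begin{equation}\label{carleson}
\sum_Q|Q|\,e_Q\le C\sum_{i\ge1}2^{-\sigma i}\sum_{j\ge0}\|\Delta_{j+i}\mathbf 1_A\|_2^2\le C|A|<\infty .
\end{equation}

Let $(s_0,y_0)\in2^j(G_Q-z_Q)$, $k\in S$ and $s\in[-2,-1]$. Since $1\le s_0-s\le3$, the point $(s_0,y_0)-(s_0-s)(1,k)$ is not in $A_Q$. Thus $\Ll(2^j(G_Q-z_Q))\subseteq\Lambda(A_Q)$. Call $Q$ \emph{dense} if $|R_Q\setminus A|\le|Q|/2$. For dense $Q$, Lemmas \ref{lemC} and \ref{lemB} give
\begin{equation}\label{local}
\Hh^w_\infty(\Lambda(A_Q))\le Ce_Q,\qquad\Hh^a_\infty(G_Q)\le C\ell(Q)^ae_Q .
\end{equation}
Recall that $a=n-2+t$. From now on $x$ denotes a density point of $A$.

\emph{Step 2: the set $Z_1$.} For an integer $M\ge1$, let $Z^M(x)$ be the set of unit vectors $d$ with $\varrho(x+rd)>3r/M$ for arbitrarily small $r$. Since $Z_1(x)=\bigcup_MZ^M(x)$, we may fix $M$. Let $\mathcal Q_j(x)$ be the family of dyadic cubes of side $2^{-j}$ that meet $B(x,2M2^{-j})$. These cubes are all dense when $j$ is large. Moreover,
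\[
\int\sum_j\sum_{Q\in\mathcal Q_j(x)}e_Q\,dx\le C_M\sum_Q|Q|\,e_Q<\infty ,
\]
so the double sum is finite for almost every $x$.

Suppose that $\varrho(x+rd)>3r/M$, and choose $j$ with $M2^{-j}\le r<2M2^{-j}$. Then
\begin{equation}\label{hit}
x+rd\in G_Q\quad\text{for some }Q\in\mathcal Q_j(x).
\end{equation}
The map $p\mapsto(p-x)/|p-x|$ is $2^{j+1}$-Lipschitz on $\{|p-x|\ge2^{-j}\}$. By \eqref{local}, the directions satisfying \eqref{hit} for a given large $j$ have $\Hh^a_\infty$-content at most $C\sum_{Q\in\mathcal Q_j(x)}e_Q$. Each $d\in Z^M(x)$ satisfies \eqref{hit} for infinitely many $j$. Hence $\Hh^a_\infty(Z^M(x))=0$ whenever the double sum is finite.

Now fix $d$, and for dense $Q$ put $X_Q:=G_Q-[0,2M\ell(Q)]\,d$. If subsets of $Q$ with diameters $r_i$ cover $G_Q$, then, because $a<n-1$,
\[
|X_Q|\le C_M\,\ell(Q)\sum_ir_i^{n-1}\le C_M\,\ell(Q)^{n-a}\sum_ir_i^a .
\]
Thus $|X_Q|\le C_M|Q|e_Q$. By \eqref{carleson} and the Borel--Cantelli lemma, almost every $x$ lies in only finitely many $X_Q$. For such $x$, \eqref{hit} shows that $d\notin Z^M(x)$.

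\emph{Step 3: the set $Z_2$.} Let $Q$ be dense of side $2^{-j}$. For $x\in Q$, write $(s_0,y_0)=2^j(x-z_Q)$ and
\[
Y_Q(x):=\{k:\ (k,\,y_0-s_0k)\in\Lambda(A_Q)\}.
\]
A subset of $\R^{2m}$ of diameter $r$ contains a point of the form $(k,y_0-s_0k)$ only for $(s_0,y_0)$ in a part of the unit cube of measure at most $Cr^m$. By \eqref{local}, the upper integral of $\Hh^{w-m}_\infty(Y_Q(x))$ over $Q$ is therefore at most $C|Q|e_Q$. By \eqref{carleson}, for almost every $x$ these contents have a finite sum over the dense cubes containing $x$.

Suppose that $k\in[-1,1]^m$ and $x-r(1,k)\notin A$ for all small $r>0$. Then $k\in Y_Q(x)$ for all small $Q\ni x$. So, for almost every $x$, these $k$ form an $\Hh^{w-m}$-null set. This step does not involve $S$, so it also applies after any signed permutation of the coordinates, and the resulting directions cover the sphere. Since $w-m=m-2+u<a$, we get $\Hh^a(Z_2(x))=0$ almost everywhere.

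Finally, for fixed $d$, the Borel set $\{x\in A:d\in Z_2(x)\}$ meets each line parallel to $d$ in a countable set. It is therefore null.
\end{proof}

\section{Continuity directions and directional convexificators}\label{s4}

We can now answer the question for continuity directions. The set $X$ below need not be measurable, and no uniformity in the point or the direction is assumed.

\begin{theorem}\label{main1}
Let $h:\R^n\to\R$ be lsc, and let $K$ be a Borel cone with $\dim K=n-1+\alpha$, where $\frac13<\alpha\le1$. Suppose that $K\subseteq D(x)$ for every $x\in X$. Then:
\begin{itemize}
\item[$(i)$] $\dim(\R^n\setminus D(x))\le n-1+\beta(\alpha)$ for almost every $x\in X$;
\item[$(ii)$] each $d\in\R^n$ belongs to $D(x)$ for almost every $x\in X$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\alpha'\in(\frac13,\alpha)$ and $t\in(\beta(\alpha'),1)$. After a signed permutation of the coordinates, the Borel set $\{k\in[-1,1]^m:(1,k)\in K\}$ has dimension $m-1+\alpha$. Apply Lemma \ref{mat}$(i)$ to it with an exponent in $(m-1+\alpha',m-1+\alpha)$, and let $S_0$ be the support of the measure obtained. Let $S_1,S_2,\dots$ be the closures of the nonempty members of a countable base of $S_0$. Each has positive measure, so $\dim S_i>m-1+\alpha'$.

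For $q\in\mathbb Q$ and $i,l\ge1$, put
\[
A_{q,i,l}:=\{x:\ |x|\le l,\ h(x+\tau(1,k))\le q,\ \forall~k\in S_i,\ \forall~\tau\in[0,1/l]\}.
\]
These sets are compact because $h$ is lsc. We use the category argument familiar from the study of linearly continuous functions \cite{Slo,BM}. If $x\in X$ and $q>h(x)$, the closed sets
\[
\{k\in S_0:\ h(x+\tau(1,k))\le q,\ \forall~\tau\in[0,1/l]\},\qquad l\ge1,
\]
cover $S_0$. By Baire's theorem, one of them contains some $S_i$. Hence $x\in A_{q,i,l}$ for some $i$ and $l$.

Apply Theorem \ref{density}, with $\alpha'$ in place of $\alpha$, to the countably many pairs $(A_{q,i,l},S_i)$. Let $Z^*(x)$ be the union of the sets $Z(x)$ over the pairs with $x\in A_{q,i,l}$. Then $\Hh^{n-2+t}(Z^*(x))=0$ for almost every $x$, and each fixed unit vector lies outside $Z^*(x)$ for almost every $x$.

Let $x\in X$, let $d\notin Z^*(x)$ be a unit vector, and let $q>h(x)$ be rational. Choose $i,l$ with $x\in A_{q,i,l}$. For this pair, $\varrho(x+rd)<1/l$ when $r$ is small, and hence $h(x+rd)\le q$. As $q$ was arbitrary and $h$ is lsc, we obtain $d\in D(x)$. This proves $(ii)$. Letting $\alpha'\uparrow\alpha$ and $t\downarrow\beta(\alpha)$ along sequences proves $(i)$.
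\end{proof}

\begin{remark}
If $|K|>0$, the ordinary density theorem already shows that $h$ is continuous at almost every point of $X$. Indeed, one can then take all $S_i$ of positive Lebesgue measure. For $p$ near a density point $x$ of $A_{q,i,l}$, the set $p-[0,|p-x|](\{1\}\times S_i)$ meets $A_{q,i,l}$, so $h(p)\le q$. Theorem \ref{sharp} shows that continuity can fail on all of $X$ when $K$ is null, even if $\dim K=n$.
\end{remark}

The theorem restricts the cones that can serve, as in the dual problem of \cite{LPS}, as the common cone of continuity directions at many points.

\begin{corollary}\label{common}
Let $h_1,\dots,h_N:\R^n\to\R$ be lsc. Suppose that $\bigcap_iD_{h_i}(x)$ equals one cone $D$ for all $x$ in a set that is not null. Then $D=\R^n$ or $\dim D\le n-\frac23$.
\end{corollary}

\begin{proof}
The cone $D$ is Borel. Suppose that $\dim D>n-\frac23$, and let $d\in\R^n$. By Theorem \ref{main1}$(ii)$, some point $x$ of the set satisfies $d\in D_{h_i}(x)$ for all $i$. Hence $d\in D$.
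\end{proof}

\begin{example}\label{cantor}
Let $F\subseteq\R$ be compact, nowhere dense and of positive measure. Let $h$ be the characteristic function of the open set $(\R\setminus F)^n$, and let $x\in F^n$. If some coordinate of $d$ vanishes, then $h(x+rd)=0$ for all $r$. Otherwise $h(x+rd)=1$ for a dense set of $r$. So $D(x)$ is the union of the coordinate hyperplanes for every $x\in F^n$. This cone has dimension $n-1$ and its convex hull is $\R^n$, yet it forces continuity in no further direction.
\end{example}

We turn to Dini derivatives. By \eqref{dus}, the hypothesis of the next theorem holds whenever $K\subseteq D(x)$ and $h$ has a bounded DUSRCF at each $x\in X$.

\begin{theorem}\label{main2}
Let $h$, $K$ and $\alpha$ be as in Theorem \ref{main1}. Suppose that $h^+(x;v)<+\infty$ for all $x\in X$ and $v\in K$. Then $\gap h(x)$ exists for almost every $x\in X$, and the equality
\begin{equation}\label{linear}
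h^+(x;d)=\langle\gap h(x),d\rangle
\end{equation}
holds in the following two senses.
\begin{itemize}
\item[$(i)$] For almost every $x\in X$, it holds for all $d$ outside a cone of dimension at most $n-1+\beta(\alpha)$.
\item[$(ii)$] For each $d\in\R^n$, it holds for almost every $x\in X$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\alpha'$, $t$ and $S_i$ as in the proof of Theorem \ref{main1}, and put
\[
A_{i,l}:=\{x:\ |x|\le l,\ h(x+\tau(1,k))\le h(x)+l\tau,\ \forall~k\in S_i,\ \forall~\tau\in[0,1/l]\}.
\]
This set is Borel, since $x\mapsto\sup_{k,\tau}\,(h(x+\tau(1,k))-l\tau)$ is lsc. The same Baire argument gives $X\subseteq\bigcup_{i,l}A_{i,l}$.

Since $\dim S_i>m-1$, the set $\{1\}\times S_i$ contains a basis of $\R^n$. Let $v$ be a vector of this basis. On any line $z+\R v$, the function $\tau\mapsto h(z+\tau v)-l\tau$ is nonincreasing on $\{\tau\in I:z+\tau v\in A_{i,l}\}$ whenever $I$ is an interval of length $1/l$. By Lebesgue's theorems on monotone functions and on density, $h$ has a finite approximate derivative along $v$ at almost every point of $A_{i,l}$ on this line. The set where this derivative exists is measurable, so by Fubini's theorem it contains almost all of $A_{i,l}$. By Lemma \ref{whitney}, $A_{i,l}$ is, up to a null set, a countable union of compact sets $A$ on each of which $h$ equals some $g\in C^1(\R^n)$.

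Apply Theorem \ref{density} to such a pair $(A,S_i)$. Let $x$ be a density point of $A$, and let $d\notin Z(x)$ be a unit vector. Since $d\notin Z_1(x)$, for small $r$ we can write
\[
x+rd=x_r+\tau_r(1,k_r),\qquad x_r\in A,\quad k_r\in S_i,\quad0\le\tau_r=o(r).
\]
Then $x_r=x+rd+o(r)$, and
\[
h(x+rd)\le g(x_r)+l\tau_r=h(x)+r\langle\nabla g(x),d\rangle+o(r).
\]
Since $d\notin Z_2(x)$, we also have $h(x+rd)=g(x+rd)$ for arbitrarily small $r>0$. As $\nabla g(x)=\gap h(x)$, this gives \eqref{linear}. Taking countable unions of exceptional sets, and letting $\alpha'\uparrow\alpha$ and $t\downarrow\beta(\alpha)$, finishes the proof.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{main2}, the following hold for almost every $x\in X$.
\begin{itemize}
\item[$(i)$] Every bounded DUSRCF satisfies $\gap h(x)\in\operatorname{co}\partial^{us}_Dh(x)$.
\item[$(ii)$] If $h$ is continuous and $h^->-\infty$ on $X\times K$, then the directional derivative $h'(x;d)$ exists and equals $\langle\gap h(x),d\rangle$ outside a cone of dimension at most $n-1+\beta(\alpha)$.
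\end{itemize}
\end{corollary}

\begin{proof}
The directions satisfying \eqref{linear} are dense and belong to $D(x)$. By \eqref{dus} and continuity, the support function of the compact set $\operatorname{co}\partial^{us}_Dh(x)$ dominates $\langle\gap h(x),\cdot\rangle$ everywhere. This gives $(i)$. For $(ii)$, apply Theorem \ref{main2} to $h$ and to $-h$.
\end{proof}

\begin{remark}
Unlike \cite[Corollaries 3.4 and 3.9]{Z1}, Theorem \ref{main2} needs neither a pointwise Lipschitz condition nor Hadamard derivatives. On the other hand, the results of \cite{Z1} hold in separable Banach spaces, have smaller exceptional sets of points, and let the given directions depend on $x$.
\end{remark}

\section{Sharpness}\label{s5}

Our examples are built from the grids that are extremal in the Szemer\'edi--Trotter theorem, in the form given by Elekes \cite{El}. Wolff \cite{Wo} used such grids to construct small Furstenberg sets. Here they serve as obstacles that miss the rays of $K$ and meet as many other rays as possible.

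\begin{theorem}\label{sharp}
Let $n\ge2$ and $\frac13\le\alpha\le1$. There exist a closed cone $K=-K$ with $\dim K=n-1+\alpha$, a compact set $A$ with $|A|>0$, an lsc function $h:\R^n\to\{0,1\}$ and a continuous function $\tilde h:\R^n\to\R$ such that, for every $x\in A$:
\begin{itemize}
\item[$(i)$] $h(x+rv)=\tilde h(x+rv)=0$ for each $v\in K$ and all small $r\ge0$;
\item[$(ii)$] there is a residual cone $B(x)$ with $\dim B(x)\ge n-1+\beta(\alpha)$ such that $d\notin D_h(x)$ and $\tilde h^+(x;d)=+\infty$ for all $d\in B(x)$;
\item[$(iii)$] if $\alpha=\frac13$, then $B(x)$ contains a cone of full measure that does not depend on $x$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat $n=2$. For $n>2$, let the functions depend on the first two variables, and multiply the cones by $\R^{n-2}$ and $A$ by $[0,1]^{n-2}$.

\emph{Step 1: parameters.} Put $\delta_0:=1$ and $T_j:=2^{j+6}$. For $j\ge1$, choose inductively an integer $q_j\ge(T_j/\delta_{j-1})^j$. Dropping the index $j$, define
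\[
\begin{array}{llll}
N:=\lceil T^4q^{1/\alpha-2}\rceil,&N':=qN,&\delta:=1/(TqN'),&\text{if }\alpha<\frac12,\\[3pt]
N:=T,&N':=\lceil T^4q^{1/\alpha-1}\rceil,&\delta:=1/(T^2qN'),&\text{if }\alpha\ge\frac12,
\end{array}
\]
and $\kappa:=4T^2/(NN')$. Both $T_j$ and $1/\delta_{j-1}$ are $q_j^{o(1)}$. In either case,
\begin{equation}\label{param}
\delta_j=q_j^{-1/\alpha+o(1)},\qquad T_j\kappa_j=\delta_j^{\beta(\alpha)+o(1)},\qquad T_j\kappa_j\to0 .
\end{equation}

Let
\begin{align*}
S&:=\{k\in[0,1]:\ \dist(k,q_j^{-1}\Z)\le\delta_j,\ \forall~j\ge1\},\\
K&:=\{\tau(1,k):\ \tau\in\R,\ k\in S\}.
\end{align*}
The set $S$ is covered by $q_j+1$ intervals of length $2\delta_j$, so $\dim S\le\alpha$. For $j\ge2$, each interval of level $j-1$ contains at least $m_j:=\lfloor q_j\delta_{j-1}\rfloor=q_j^{1-o(1)}$ intervals of level $j$, separated by gaps of length at least $1/(2q_j)$. The standard bound for Cantor sets \cite[Example 4.6]{Fbook} gives
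\[
\dim S\ge\liminf_j\frac{\log m_{j-1}}{\log(2q_j/m_j)}=\alpha .
\]
Thus $\dim K=1+\alpha$.

\emph{Step 2: the functions and the set $A$.} Let $\Gamma_j:=N^{-1}\Z\times N'^{-1}\Z$. Let $U_j$ be the set of points at sup-norm distance less than $\delta_j$ from $\Gamma_j$, and $U_j'$ the set of points at distance at most $\delta_j/2$. Choose continuous functions $\chi_j:\R^2\to[0,1]$ equal to $1$ on $U_j'$ and to $0$ off $U_j$. Define
\[
U:=\bigcup_jU_j,\qquad h:=\mathbf 1_U,\qquad\tilde h:=\sum_jT_j^{-1/2}\chi_j .
\]

Let $W_j$ be the set of $x\in[0,1]^2$ such that $x+\tau(1,k)\in U_j$ for some $k\in S$ and $|\tau|\le1$. It is relatively open. For such $x$, let $(i_1/N,i_2/N')$ be the nearby grid point, and choose $0\le i\le q$ with $|k-i/q|\le\delta$. Then
\[
\Big|\Big(x_2-\frac iqx_1\Big)-\Big(\frac{i_2}{N'}-\frac{i\,i_1}{qN}\Big)\Big|\le3\delta .
\]
If $\alpha<\frac12$, the second bracket lies in $N'^{-1}\Z$, so $|W_j|\le(q+1)\,6\delta N'\le12/T$. If $\alpha\ge\frac12$, there are at most $4N$ values of $i_1$, so $|W_j|\le(q+1)\,4N\cdot6\delta N'\le48/T$. Hence $A:=[0,1]^2\setminus\bigcup_jW_j$ is compact, has measure at least $\frac14$, and satisfies $(i)$.

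\emph{Step 3: most rays pass near the grid.} We claim that for almost every $\theta\in\R$, all large $j$ and every $x\in\R^2$, there is $p\in\Gamma_j$ with
\begin{equation}\label{near}
1/T\le p_1-x_1\le2/T,\qquad|p_2-x_2-\theta(p_1-x_1)|\le\kappa .
\end{equation}
If $\alpha\ge\frac12$, then $N=T$, so some column of the grid lies in this range. Its nearest point gives an error of at most $1/N'\le\kappa$.

Let $\alpha<\frac12$, and put $L:=\lfloor N/T\rfloor\ge N/(2T)$. Consider the set of $\theta$ with $\dist(vq\theta,\Z)\le1/L$ for some integer $1\le v\le L/T$. It has measure at most $2/T$ in each unit interval, so almost every $\theta$ avoids it for all large $j$. For such $\theta$ and $j$, Dirichlet's theorem gives coprime integers $v',v$ with
\[
L/T<v\le L,\qquad|q\theta-v'/v|\le1/(vL).
\]
Consequently, as $i_1$ runs through any $v$ consecutive integers, the numbers $i_1q\theta$ come within $2/v\le4T^2/N$ of every real number modulo $1$. At least $L$ consecutive integers $i_1$ satisfy $1/T\le i_1/N-x_1\le2/T$. Moreover,
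\[
N'\big(x_2+\theta(i_1/N-x_1)\big)=i_1q\theta+N'(x_2-\theta x_1).
\]
For one of these $i_1$, this number is within $4T^2/N$ of an integer $i_2$. Then $p=(i_1/N,i_2/N')$ satisfies \eqref{near}, and the claim follows.

\emph{Step 4: blocked directions.} Fix $x\in A$. Call $\theta$ \emph{blocked} if, for infinitely many $j$, we have $x+r(1,\theta)\in U_j'$ for some $0<r\le2/T_j$. At these points $h=1$, and the difference quotient of $\tilde h$ is at least $T_j^{1/2}/2$. So $(1,\theta)\notin D_h(x)$ and $\tilde h^+(x;(1,\theta))=+\infty$.

For each $j$, list the finitely many slopes $\theta_p:=(p_2-x_2)/(p_1-x_1)$ with $p\in\Gamma_j$, $1/T_j\le p_1-x_1\le2/T_j$ and $|\theta_p|\le j$. Attach to each of them the open interval of radius $\delta_j$ centered there. If $\theta$ lies in this interval, the ray of slope $\theta$ passes $p$ at vertical distance at most $2\delta_j/T_j\le\delta_j/2$. Hence every $\theta$ lying in infinitely many of the intervals is blocked.

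By \eqref{near}, almost every $\theta$ is within $T_j\kappa_j$ of a slope of level $j$ for all large $j$. Since $T_j\kappa_j\to0$, the blocked slopes contain a dense $G_\delta$ set. If $0<t<\beta(\alpha)$, then \eqref{param} gives $T_j\kappa_j<\delta_j^t$ for large $j$. By Lemma \ref{mtp}, the blocked slopes have dimension at least $t$, and hence at least $\beta(\alpha)$. Since $\Gamma_j=-\Gamma_j$, the same reasoning applies to the directions $-(1,\theta)$. The cone $B(x)$ generated by all blocked directions therefore satisfies $(ii)$.

Finally, let $\alpha=\frac13$. Then $NN'\delta=T^3$, so $\kappa=4\delta/T\le\delta/2$. By \eqref{near}, almost every slope is blocked for all $x\in A$ simultaneously, in both orientations. This proves $(iii)$.
\end{proof}

\begin{remark}
Since $h$ takes only two values, it is constant on an initial segment of every continuity direction. So $\{0\}$ is a DUSRCF of $h$ at every point. Theorems \ref{main1} and \ref{main2} are thus sharp even for functions with zero directional convexificators. By $(ii)$, their conclusions cannot be strengthened to continuity: for $\alpha>\frac13$ and almost every $x\in A$, the cone $D_h(x)$ has full measure but is meager.
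\end{remark}

These functions occur in bilevel problems with smooth data.

\begin{example}
Let $h$ be as in Theorem \ref{sharp}. Choose $\omega\in C^\infty(\R^n)$ that is positive on the open set $\{h=1\}$ and zero elsewhere. Consider the lower level problem
\[
\min_y\ y\qquad\text{s.t.}\qquad0\le y\le1,\quad\omega(x)(1-y)\le0 .
\]
Its feasible set is $\{1\}$ if $h(x)=1$ and $[0,1]$ otherwise. So $h$ is both its value function and its unique solution.
\end{example}

\section{Conclusions}

A fixed cone of continuity directions of dimension greater than $n-\frac23$ forces continuity along almost every direction at almost every point. If the function also has bounded directional upper semi-regular convexificators, a single vector represents its upper Dini derivative in almost every direction. We determined the exact worst-case dimension of the exceptional directions, and showed that both conclusions fail at dimension $n-\frac23$.

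These statements hold almost everywhere, so they do not restrict the cone at an individual Pareto point. We also do not know whether the bound in Corollary \ref{common}, where the cone of continuity directions must equal $D$ and not just contain it, is optimal. By Example \ref{cantor}, the best bound there lies between $n-1$ and $n-\frac23$.

\end{document}
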